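# DESCENT TO A LOCAL SOLUTION IN UNWEIGHTED CLUSTERING IS PLS-COMPLETE FOR THE EUCLIDEAN NORM AND POLYNOMIAL FOR ITS SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task performed by alternating methods for center-based clustering. Given data, initial centers and an accuracy $\varepsilon$ written in binary, one must find centers that are $\varepsilon$-optimal for the clusters they induce, and whose cost exceeds the initial cost by at most $\varepsilon$. The number of clusters is part of the input, and data points may repeat. For the sum-min of Euclidean norms we prove that this task is PLS-complete, already for unweighted data in the plane. For the squared norm and unweighted data, an exact local minimizer can instead be reached in strongly polynomial time, in any dimension. The two standard smoothings of the norm lie in between. For unweighted data of diameter $D$ and smoothing parameter $s$, the task is solvable in time polynomial in the input length and $D/s$, and it is PLS-complete when $s$ is written in binary. With binary weights, the planar $k$-means version is PLS-complete as well.

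**Key words:** Clustering, $k$-median, $k$-means, multi-source Weber problem, smoothing, alternating minimization, local search, PLS-completeness.

## 1. Introduction

Center-based clustering represents data points $a^1,\dots,a^m\in\mathbb R^n$ by $k$ centers $x=(x^1,\dots,x^k)$, chosen through the problem

$$\text{(CP)}\qquad \min_{x\in\mathbb R^{nk}}\ F(x):=\sum_{i=1}^m\min_{1\le l\le k}\varphi\left(\|x^l-a^i\|\right).$$

The loss $\varphi(r)=r^2/2$ gives the $k$-means problem. The loss $\varphi(r)=r$ gives the sum-min of Euclidean norms, also called the $k$-median or multi-source Weber problem. Both are NP-hard in the plane [11, 13]. In practice one alternates between assigning points to their nearest centers and improving the centers, as in the methods of Lloyd [10] and Cooper [2]. Sabach, Teboulle and Voldman [17] proposed a method of this kind for the norm, called SAMBA. It smooths the norm with a parameter $s>0$ and converges to a critical point of the smoothed problem.

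These methods all settle for a local solution, in the expectation that such a solution is cheap. We ask whether it is cheap, for any algorithm at all, and how the answer depends on the loss and on the smoothing.

Earlier work concerns mainly the squared norm. Vattani [20] showed that Lloyd's method can take exponentially many steps in the plane. Roughgarden and Wang [16] proved that computing its output is PSPACE-hard, and raised the question of whether finding a local solution is PLS-complete. Both theorems concern one particular trajectory, and neither excludes a faster route to another local solution. Manthey, Morawietz, van Rhijn and Sommer [12] proved PLS-completeness for the Hartigan–Wong neighborhood, in unbounded dimension. That notion of optimality is stronger than being a fixed point of alternation, so its hardness does not transfer. On the positive side, Har-Peled and Sadri [7] reach a fixed point in time polynomial in the size and the spread of the data, but the spread can be exponential. To our knowledge, the complexity of the task was not known for either loss.

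We show that the two losses behave differently. For unweighted data, with repetitions allowed and $k$ part of the input, descending from given centers to a fixed point is polynomial for the squared norm. For the norm, with the accuracy written in binary, it is PLS-complete even in the plane. For the smoothings used in SAMBA, a running time polynomial in the ratio of the diameter to $s$ is attainable. A running time polynomial in the logarithm of this ratio is not, unless every problem in PLS is solvable in polynomial time. For this descent task we also answer the question of [16]: $k$-means is easy with unit weights and PLS-complete with binary weights.

The obstacle to a hardness proof is a kind of friction. Reassigning a point moves both centers in favor of the new assignment, so every decision resists reversal in proportion to its own scale. Classical PLS reductions [18] need exponentially small incentives to overturn heavy variables, and friction prevents this. Our reduction instead passes an improved solution upward through a chain of scales. Each scale verifies the solution before acting on the next one.

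Section 2 defines the task and states the results. Section 3 gives the polynomial algorithm. Section 4 proves hardness for an abstract problem with friction, and Section 5 realizes that problem by planar data. Membership in PLS is proved in the appendix.

**Notation.** The norm is Euclidean, and $D$ is the diameter of the data. We write $[T]_b$ for the projection of $T\in\mathbb R$ onto $[-b,b]$. Input numbers are rational and written in binary unless stated otherwise. For the class PLS we refer to [8]. A search problem is called PLS-complete if it reduces in polynomial time to a problem in PLS and every problem in PLS reduces to it.

## 2. The Local Clustering Problem

Besides the norm and the squared norm, we consider the direct and the Moreau smoothing of [17, Section 5], normalized to vanish at zero:

$$\varphi(r)=\sqrt{r^2+s^2}-s,\qquad\qquad \varphi(r)=\begin{cases}r^2/(2s),&r\le s,\\ r-s/2,&r>s.\end{cases}\tag{2.1}$$

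For a labeling $w\in\{1,\dots,k\}^m$, put

$$H(x,w):=\sum_{i=1}^m\varphi\left(\|x^{w_i}-a^i\|\right),\qquad \Phi(w):=\min_x H(x,w).$$

Let $w(x)$ assign each point to its nearest center, with ties going to the smallest index. Thus $F(x)=H(x,w(x))$. In the weighted version, each summand is multiplied by a given positive integer.

**Definition 2.1.** A configuration $x$ is an *$\varepsilon$-fixed point* if $F(x)\le\Phi(w(x))+\varepsilon$.

Every local minimizer of $F$ is a $0$-fixed point, since the convex function $H(\cdot,w(x))$ majorizes $F$ and agrees with it at $x$. The tolerance is needed because geometric medians can be irrational. Our task is the following.

> **(LOC)** Given the data, centers $x(0)$, an accuracy $\varepsilon>0$, and $s$ when relevant, find an $\varepsilon$-fixed point $x$ with $F(x)\le F(x(0))+\varepsilon$.

Some side condition is necessary, since otherwise all centers could be placed at the optimum for a single cluster. Every descent method meets the one chosen here. In particular, by [17, Theorem 5.1], all sufficiently late iterates of SAMBA with the above tie rule solve (LOC) for the losses (2.1).

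**Theorem 2.1 (Hardness).** *With $k$ part of the input and repeated data points allowed, (LOC) is PLS-complete, already for $n=2$, in each of the following cases:*

*(i) the Euclidean norm, with unweighted data;*

*(ii) either smoothing in (2.1), with unweighted data and $s$ written in binary;*

*(iii) the squared norm, with weights written in binary.*

*For any fixed $c\in(0,1)$, hardness persists if the cost condition is relaxed to $F(x)\le m^{1-c}F(x(0))+\varepsilon$. It is also PLS-hard to find a point within distance $\varepsilon$ of a local minimizer that satisfies this condition.*

**Theorem 2.2 (Tractability).** *Let the data be unweighted and contain more than $k$ distinct points. The numbers $n$ and $k$ are arbitrary.*

*(i) For the squared norm, one can compute in strongly polynomial time an exact local minimizer $x$ with $F(x)\le F(x(0))$. It has no empty cluster and no tie.*

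*(ii) For either smoothing, (LOC) can be solved in time polynomial in the input length and $D/s$. The labeling found is that of an exact local minimizer with no empty cluster and no tie.*

If there are at most $k$ distinct points, a solution of cost zero is immediate.

## 3. A Transfer and Merge Algorithm

For the smoothings put $\chi=1+D/s$. For the squared norm put $s=\chi=1$. In all cases $u\mapsto\varphi(\|u-a\|)$ has a $(1/s)$-Lipschitz gradient, and

$$\varphi'(r)\ge\frac{r}{s\chi}\quad(0\le r\le D),\qquad \varphi(2r)\le4\varphi(r).\tag{3.1}$$

We use two kinds of moves on labelings. A *transfer* changes the label of one point. A *merge* moves a whole cluster into another one and then gives the freed label to a single point. There are $O(mk^2)$ moves. Put $\theta:=1/(256m^3\chi^2)$.

> **Transfer and Merge Algorithm**
>
> (1) Initialization: let $w$ be the better of $w(x(0))$ and the labeling given by farthest-first traversal [5].
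>
> (2) General step: while some move gives $w'$ with $\Phi(w')\le(1-\theta)\Phi(w)$, replace $w$ by $w'$.
>
> (3) Output: a minimizer of $H(\cdot,w)$.

The ingredients are known. Transfers are Hartigan's moves, analyzed in [7, 19]. Relocating a center and demanding a relative improvement are standard in approximation algorithms [1, 9, 15]. The next lemma shows that approximate optimality for both moves together forces exact local optimality in (CP).

**Lemma 3.1.** *Suppose that no move from $w$ gives a cost of at most $(1-2\theta)\Phi(w)$. Let $x$ have its centers in the convex hull of the data, with $H(x,w)\le(1+\theta)\Phi(w)$. Then no cluster of $w$ is empty, and each $a^i$ is strictly closer to $x^{w_i}$ than to any other center.*

*Proof.* Write $\Phi=\Phi(w)$ and $\tau=\theta\Phi$. Giving an unused label to the most expensive point multiplies the cost by at most $1-1/m$. Hence no cluster is empty.

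Suppose that a point $a$ of cluster 1 satisfies $\|a-x^2\|\le\|a-x^1\|=:r$. Then $\|x^1-x^2\|\le2r$. Let $f$ be the cost of cluster 1 as a function of its center, and let $g=\|\nabla f(x^1)\|$. The gradient of $f$ is $(m/s)$-Lipschitz and $f(x^1)\le\min f+\tau$, so $g^2\le2m\tau/s$.

Assume first that $r^2\le s\Phi/(16m^2)$. By the descent lemma,

$$f(x^2)-f(x^1)\le2rg+\frac{2mr^2}{s}\le\tau+\frac{4mr^2}{s}\le\tau+\frac{\Phi}{4m}.$$

Move cluster 1 into cluster 2, and give label 1 to the point that is then most expensive. The new cost is at most

$$\left(1-\frac1m\right)\left(\Phi+2\tau+\frac{\Phi}{4m}\right)\le\left(1-\frac1{2m}\right)\Phi,$$

a contradiction.

Otherwise, transfer $a$ to cluster 2. Its own cost does not increase. The gradient at $x^1$ of the remaining cost of cluster 1 has squared norm at least $\varphi'(r)^2/2-g^2$. By (3.1), a gradient step therefore gains at least

$$\frac{s\varphi'(r)^2}{4m}-\tau\ge\frac{r^2}{4ms\chi^2}-\tau>4\theta\Phi-\tau.$$

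The new cost is below $\Phi+2\tau-4\theta\Phi=(1-2\theta)\Phi$, again a contradiction. □

*Proof of Theorem 2.2.* Let $\rho>0$ be the covering radius of farthest-first traversal. There are $k+1$ data points at mutual distances at least $\rho$, so every labeling costs at least $\varphi(\rho/2)\ge\varphi(\rho)/4$. The initial labeling costs at most $m\varphi(\rho)$. Hence the algorithm makes $O(\theta^{-1}\log m)=O(m^3\chi^2\log m)$ moves.

At termination Lemma 3.1 applies to any minimizer $x$ of $H(\cdot,w)$. It shows that $F=H(\cdot,w)$ near $x$, so $x$ is a local minimizer. For the squared norm all costs are computed exactly from means of subsets of the data. This proves (i).

For (ii), evaluate costs with additive error at most $\tau_0:=\min\{\varepsilon,\theta\varphi(\rho)/4\}/10$. The ellipsoid method does this in polynomial time [6]. Every move that improves by the factor $1-2\theta$ passes the test in step (2), and every move that passes it improves by at least the factor $1-\theta/2$. So the bound on the number of moves and the hypothesis of Lemma 3.1 remain valid. Output a $\tau_0$-minimizer $x$ of $H(\cdot,w)$ with centers in the convex hull. The lemma gives $w(x)=w$, and $F(x)\le F(x(0))+3\tau_0$. Thus $x$ solves (LOC). □

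## 4. Local Search with Friction

### 4.1. Abstract Framework

**Definition 4.1.** A *layered program* has continuous variables $z_v\in[-1,1]$ and *switches* $\sigma_i\in\{0,1\}$. Each variable $\zeta$ of either kind has a positive integer level $\operatorname{lev}(\zeta)$. We are given $\lambda\in(0,1)$, a tolerance $\eta\in(0,1/4)$, and an objective $E(z,\sigma)$ that is a sum of terms

$$b\,\lambda^{l}\cdot(\text{monomial}).$$

Each monomial has degree at most $d_0$, has at most one switch among its factors, and involves only variables whose levels are within $d_0$ of $l$. Here $d_0$ is an absolute constant. The *size* of the program is an integer, written in unary, that bounds the number of variables and terms, the levels, all $|b|$, $1/\lambda$ and $1/\eta$.

The *scaled derivative* with respect to $\zeta$ is $\hat\partial_\zeta E:=\lambda^{-\operatorname{lev}(\zeta)}\,\partial E/\partial\zeta$. On the box, its magnitude and its Lipschitz constant are bounded by a polynomial in the size.

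**Definition 4.2.** A point $(z,\sigma)$ is *$\eta$-stable* if every variable $\zeta$, with extreme values $\zeta_-<\zeta_+$, satisfies

$$\hat\partial_\zeta E>\eta\ \Longrightarrow\ \zeta\le\zeta_-+\eta,\qquad\quad \hat\partial_\zeta E<-\eta\ \Longrightarrow\ \zeta\ge\zeta_+-\eta.$$

A variable may thus ignore any incentive below an inverse polynomial fraction of its own scale.

### 4.2. Hardness of Layered Programs

We reduce from the PLS-complete problem ITER [14, 3], in the following form. The input is a circuit $S:\{0,1\}^q\to\{0,1\}^q$ with $S(0)>0$ in lexicographic order. Call a string $y$ *valid* if $S(y)>y$. The task is to find a valid $y$ for which $S(y)$ is not valid.

Evaluating a circuit by geometrically decreasing weights is a standard device [18, 4]. The additional device below is a family of gated registers that carries information in the opposite direction.

**Proposition 4.1.** *ITER reduces in polynomial time to finding an $\eta$-stable point of a layered program.*

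*Proof.* We use continuous variables in $[0,1]$. An affine change to $[-1,1]$ only requires halving the tolerance.

*Witnesses.* Fix a circuit of fan-in two that tests validity. The *record* of a string consists of the string followed by the values of all gates of this circuit. Let $d$ be its length. A *$(j,y)$-witness* is the record of a valid string that agrees with $y$ in the first $j-1$ bits and has $j$-th bit 1.

The statement that $R$ is a $(j,y)$-witness is a conjunction of clauses with at most three literals. Let $C_j(R,y)$ be the multilinear extension of the number of violated clauses, and put

$$Q_j(R,y):=C_j(R,y)+\sum_{v=1}^dR_v(1-R_v),\qquad \Delta(R,R'):=\sum_{v=1}^d\left(R_v+R'_v-2R_vR'_v\right).$$

On the cube we have $C_j\ge0$ and $0\le\Delta\le d$. Let $B\ge1$ be a polynomial bound on the Lipschitz constants, in the maximum norm, of all $Q_j$ and of their partial derivatives. Put $K=24dB$.

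*Variables.* There are stages $1,\dots,L+1$, where $L\ge q$. For $1\le j\le q$ and $j\le i\le L$, there is a *register* $R^{j,i}\in[0,1]^d$ with a switch $t^{j,i}$, both at level $2i+1$.

Stage $i$ also has continuous *signals* at level $2i$, which include a vector $y^i\in[0,1]^q$. Each signal has a multilinear *rule*. The rule for $y^1$ is $0$. For $i\le q$, the rule for $y^{i+1}_v$ is

$$t^{i,i}R^{i,i}_v+(1-t^{i,i})\,y^i_v.\tag{4.1}$$

Each later stage copies all signals of the preceding stage and evaluates one more Boolean gate. We choose these gates, and $L$, so that the signals of stage $L+1$ include a vector $R^*$ computing the record of $S(y^{q+1})$.

*Objective.* A signal $\zeta$ of stage $i$ with rule $\pi$ contributes $\lambda^{2i}(1-2\pi)\zeta$. The register $(j,i)$ and its switch contribute

$$\lambda^{2i+1}\,t^{j,i}\left(KQ_j(R^{j,i},y^i)-2d+\Delta(R^{j,i},R^{j,i-1})\right),\tag{4.2}$$

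where $\Delta$ is omitted for $i=j$. Finally, for each $j$ we add $\lambda^{2L+3}\Delta(R^*,R^{j,L})$.

Apart from its own contribution, a variable occurs only in terms with a higher power of $\lambda$. Choose $1/\lambda$ polynomially large, so that these terms change each scaled derivative by at most $1/4$. Then choose $1/\eta$ polynomially large, with $\eta<\lambda^2/2$ and $KB\eta\le1/4$. Consider an $\eta$-stable point.

*The downward pass.* We prove two claims by induction on the level.

(a) Each signal is within $\eta$ of the bit prescribed by its rule on the rounded inputs. We write $\bar y^i$ for the rounding of $y^i$.

(b) If $t^{j,i}=1$, then $R^{j,i}$ is within $\eta$ of a $(j,\bar y^i)$-witness.

For (a), the induction hypothesis puts $\pi$ within $2\eta$ of the prescribed bit. Note that (4.1) ignores the register when its switch is 0. The scaled derivative of the signal is within $1/4$ of $1-2\pi$, and stability gives the claim.

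For (b), stability of the switch gives $Q_j\le3d/K$. Hence $R^{j,i}$ is within $6d/K=1/(4B)$ of a vertex $\bar R$, and $Q_j(\bar R,\bar y^i)<1$. This value is a nonnegative integer, so $\bar R$ is a witness. Since $C_j$ is nonnegative and vanishes at $(\bar R,\bar y^i)$, the derivative of $Q_j$ there in each inward coordinate direction of $R$ is at least 1. At the actual point it is at least $3/4$. The corresponding scaled derivative of $E$ is at least $3K/4-1-1/4>\eta$. Stability now puts $R^{j,i}$ within $\eta$ of $\bar R$.

By (4.1), every $\bar y^i$ is valid, and $\bar y^{i+1}$ agrees with $\bar y^i$ in all positions before the $i$-th. Put $y=\bar y^{q+1}$. For every $i\ge j$, the $(j,\bar y^i)$-witnesses are therefore exactly the $(j,y)$-witnesses.

*The upward pass.* Suppose that $S(y)$ is valid. Let $j$ be the first position where it differs from $y$. Then $y_j=0$, and $R^*$ is within $\eta$ of a $(j,y)$-witness. We show that $t^{j,i}=1$ for $i=L,L-1,\dots,j$.

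Let $R'=R^*$ if $i=L$. Otherwise let $R'=R^{j,i+1}$, whose switch is already known to be 1. In both cases $R'$ is within $\eta$ of a $(j,y)$-witness $\bar R$.

Assume that $t^{j,i}=0$. Then (4.2) does not depend on $R^{j,i}$, and neither does any rule (4.1). The scaled derivative with respect to $R^{j,i}_v$ is thus exactly $\lambda^2(1-2R'_v)$. Its magnitude exceeds $\eta$, so $R^{j,i}$ is within $\eta$ of $\bar R$. Consequently

$$\hat\partial_{t^{j,i}}E\le KB\eta-d+\tfrac14<-\eta,$$

which contradicts the stability of the switch.

Hence $t^{j,j}=1$. By (4.1) and (b), the $j$-th bit of $\bar y^{j+1}$ is 1, and later stages preserve it. This contradicts $y_j=0$. So $S(y)$ is not valid, and $y$ solves ITER. □

### 4.3. A Normal Form

We simplify the objective by two applications of a penalty argument. Each application may enlarge the constant $d_0$.

**Lemma 4.1.** *Suppose that $E(z,\sigma)=\tilde E(z,\pi(z),\sigma)$, where $\tilde E(z,y,\sigma)$ is a layered objective of polynomial size. Assume that each $\pi_\alpha$ is a polynomial of bounded degree with polynomially bounded coefficients, that its variables have levels within a constant of $\operatorname{lev}(y_\alpha)$, and that $|\pi_\alpha|\le1/2$ on the box. Put*

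$$E'(z,y,\sigma):=\tilde E(z,y,\sigma)+\mu\sum_\alpha\lambda^{\operatorname{lev}(y_\alpha)}\left(y_\alpha-\pi_\alpha(z)\right)^2.$$

*There are polynomially bounded $\mu$ and $1/\eta'$ such that, whenever $(z,y,\sigma)$ is $\eta'$-stable for $E'$, the point $(z,\sigma)$ is $\eta$-stable for $E$.*

*Proof.* Let $A$ bound the scaled derivatives of $\tilde E$, and take $\mu>2A$. We have

$$\hat\partial_{y_\alpha}E'=\hat\partial_{y_\alpha}\tilde E+2\mu\left(y_\alpha-\pi_\alpha(z)\right).\tag{4.3}$$

If this exceeded $\eta'$, stability would give $y_\alpha\le-3/4$, making (4.3) negative. By symmetry, (4.3) has magnitude at most $\eta'$. In particular $|y_\alpha-\pi_\alpha(z)|\le(A+1)/(2\mu)$.

In the derivative of $E'$ with respect to $z_v$, use (4.3) to replace $-2\mu(y_\alpha-\pi_\alpha)$ by $\hat\partial_{y_\alpha}\tilde E$. Then replace $y$ by $\pi(z)$. By the chain rule, the result is the derivative of $E$. The scaled error is at most $\eta'+1/\mu$ times a polynomial independent of $\mu$ and $\eta'$. The same bound holds for the switches. It suffices to make this error and $\eta'$ smaller than $\eta/2$. □

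**Proposition 4.2.** *Proposition 4.1 remains true for programs whose continuous variables are divided into rows and columns, with*

$$E=\sum_v\lambda^{\operatorname{lev}(v)}\left(g_v(z_v)+\beta_v\sigma_vz_v\right)+\sum_{u\text{ row}}\ \sum_{v\text{ column}}J_{uv}z_uz_v.\tag{4.4}$$

*Here the $g_v$ are univariate polynomials, $\beta_v\ge0$, and $\sigma_v$ has the same level as $z_v$.*

*Proof.* The objective is jointly affine in the switches. Write the coefficient of $\sigma_i$ as $\beta\lambda^{\operatorname{lev}(\sigma_i)}\pi_i(z)$, with $\beta$ polynomially large so that $|\pi_i|\le1/2$. After Lemma 4.1, each switch occurs only in a term $\beta\lambda^{\operatorname{lev}(\sigma_i)}\sigma_iy_i$. Declare all continuous variables present at this point to be columns.

Next consider a nonconstant monomial without a switch. Repeated factors are allowed. We use the identities

$$z_{v_1}\cdots z_{v_r}=\frac1{2^rr!}\sum_{e\in\{\pm1\}^r}e_1\cdots e_r\Big(\sum_ie_iz_{v_i}\Big)^r,\qquad \sum_{e\in\{\pm1\}^r}\Big(\sum_ie_iz_{v_i}\Big)^2=2^r\sum_iz_{v_i}^2.$$

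Apply Lemma 4.1 with one new variable, a row, for each such monomial and each form $\pi_e=\frac1{2r}\sum_ie_iz_{v_i}$. By the first identity, the monomial becomes a sum of univariate functions of rows. By the second, all products of two different columns cancel in the penalty. This gives (4.4), with $\beta_v=0$ for variables that have no switch. □

## 5. Realization by Clustering in the Plane

We first express (4.4) as a planar network of springs, and then build the springs from data points.

### 5.1. A Network of Springs

Fix a program of the form (4.4). Let $\Lambda$ be large and $\delta$ small; both are chosen later. Give the variable $v$ the length unit $h_v:=\delta\lambda^{\operatorname{lev}(v)}$, and put $j_{uv}=j_{vu}:=\delta J_{uv}/(h_uh_v)$. Then

$$\hat\partial_{z_v}E=g_v'(z_v)+\beta_v\sigma_v+\sum_uj_{uv}h_uz_u.\tag{5.1}$$

**Layout.** Sort the rows by level, adding an idle row to any level that has none. Draw the $i$-th row as a horizontal *wire* at height $32i$, and the $i$-th column as a vertical wire at abscissa $32i$. A row passes the abscissas of all columns. A column crosses exactly those rows whose levels are within $2d_0$ of its own. These rows are consecutive, and they include all rows with which it interacts. Each wire extends a further distance 8 at both ends.

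The points of $8\mathbb Z^2$ on the wires are *sites*. The right or top end of a wire is its *terminal*. Further sites, called *posts*, are introduced below.

Let $G$ be a polynomial bound on the number of sites, on $\beta_v$, on $|g_v'|$ and $|g_v''|$ over $[-2,2]$, and on $h_u/h_v$ and $|j_{uv}|h_u$ for all ordered pairs of crossing wires. The notation $O_G$ hides a fixed polynomial in $G$, independent of $\Lambda$ and $\delta$.

**Links.** A link $e$ joins two sites $p,p'$. It has the unit direction $n_e$ from $p$ to $p'$, and a bounded nondecreasing *response* $\gamma_e$. There are three kinds.

- Consecutive sites of wire $v$ are linked, in the positive coordinate direction, with $\gamma_e(T)=\alpha_e[T]_{2h_v}$. Here $\alpha_e=\Lambda/h_u$ if $e$ touches a crossing on row $u$, and $\alpha_e=\Lambda/h_v$ otherwise.
- A crossing $p$ with $j=j_{uv}\ne0$ is linked to a post at $p+(6,-6\operatorname{sign}j)$, with $\gamma_e(T)=2|j|\,[T]_{2(h_u+h_v)}$.
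- The terminal of wire $v$ is linked to a post 8 units further along the same line, with

$$\gamma_e(T)=G\tau-g_v'(\tau)-\beta_v\mathbf 1_{T<0},\qquad \tau=[T/h_v]_2.\tag{5.2}$$

Any two sites are more than 6 apart. The midpoint of a link is at distance $4$ or $3\sqrt2$ from its two ends, and at distance at least $\sqrt{34}$ from every other site.

**Stiffness.** A post has stiffness $\kappa_p=\Lambda/h_v$, where $v$ is a wire through the site to which it is linked. A site on a wire has stiffness $\kappa_p=2\sum_e\alpha_e$, summed over its links within that wire. At a crossing, both wires give the same value. We add $|j_{uv}|$ to the stiffness at a crossing, and $G/h_v$ at a terminal.

Given displacements $X_p\in\mathbb R^2$ of the sites, put $T_e=\langle n_e,X_p+X_{p'}\rangle$.

**Definition 5.1.** An *equilibrium* consists of displacements $X_p$ and bits $\sigma_v$ such that

$$\Big\|\kappa_pX_p-\sum_{e\ni p}\gamma_e(T_e)\,n_e\Big\|\le\frac1\Lambda\qquad\text{for every site }p.\tag{5.3}$$

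In (5.3), the indicator in (5.2) is replaced by $\sigma_v$. This bit must equal the indicator whenever $\beta_v>0$ and $|T_e|>h_v/\Lambda$.

For a site $p$ on wire $v$, let $\xi^v_p$ be the component of $X_p$ along the wire, divided by $h_v$. Let $z_v:=[\xi_p^v]_1$, evaluated at the terminal.

**Lemma 5.1.** *There is a polynomially bounded $\Lambda$, independent of $\delta$, such that every equilibrium gives an $\eta$-stable point $(z,\sigma)$ of (4.4).*

*Proof.* Links to posts have responses of size $O_G(1)$. By (5.3), a post attached to wire $v$ is therefore displaced by $O_G(h_v/\Lambda)$. At a site of wire $v$, the links of that wire exert a force of at most $2h_v\sum_e\alpha_e\le\kappa_ph_v$. Since $\alpha_eh_v\ge\Lambda/G$, we obtain

$$|\xi^v_p|\le1+O_G(1/\Lambda).$$

In particular, the projections in the responses of links to posts are inactive.

At a crossing, the added stiffness and the diagonal link combine according to

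$$|j|X-2|j|\langle n_e,X\rangle n_e=(jX_2,\ jX_1),\qquad X=(X_1,X_2).$$

For a link $e$ within wire $v$, put $\omega_e=\alpha_e\left(T_e-[T_e]_{2h_v}\right)$. The component of (5.3) along this wire becomes

$$\sum_{e=\{p,p'\}}\left(\alpha_eh_v(\xi_p^v-\xi_{p'}^v)+\omega_e\right)+f_p=O_G(1/\Lambda).\tag{5.4}$$

The sum is over the links of the wire at $p$. We have $f_p=j_{uv}h_u\xi_p^u$ at a crossing with wire $u$, and $f_p=g_v'(\xi_p^v)+\beta_v\sigma_v$ at the terminal. Elsewhere $f_p=0$.

Multiply (5.4) by $\xi_p^v$ and sum along the wire. Since $\omega_e(\xi_p^v+\xi_{p'}^v)\ge0$, this gives

$$\sum_e\alpha_eh_v\left(\xi_p^v-\xi_{p'}^v\right)^2=O_G(1).$$

Hence $\xi_p^v=z_v+O_G(\Lambda^{-1/2})$ at every site of every wire.

Now sum (5.4) along the wire without a multiplier. The differences cancel, and (5.1) yields

$$\hat\partial_{z_v}E(z,\sigma)+2\sum_e\omega_e=O_G(\Lambda^{-1/2}).$$

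Take $\Lambda$ polynomially large in $G$ and $1/\eta$. If $\hat\partial_{z_v}E>\eta$, some $\omega_e$ is negative. On that link $\xi_p^v+\xi_{p'}^v<-2$, and so $z_v\le-1+\eta$. The opposite sign is symmetric.

Finally, $\hat\partial_{\sigma_v}E=\beta_vz_v$. If its magnitude exceeds $\eta$, then $|z_v|>\eta/G$. On the terminal link $T_e/h_v=z_v+O_G(1/\Lambda)$. Thus $\sigma_v=\mathbf 1_{z_v<0}$, as stability requires. □

### 5.2. The Data Set

Fix $\Lambda$ from Lemma 5.1 and put $Z=100\Lambda$. Let $k$ be the number of sites. The data consist of *clients*, which produce the responses, and *anchors*, which produce the stiffness.

**Clients.** In cases (i) and (ii) of Theorem 2.1, put $\ell_e=1$. In case (iii), let $\ell_e$ be half the length of $e$. Up to a small error, this is the force that a point near the midpoint of $e$ exerts on a center near either end.

Let $\gamma_e^0$ be $\gamma_e$ without its jump term. For each $b$ at which $(Z/\ell_e)\left(\gamma_e^0(b)-\min\gamma_e^0\right)$ first reaches a positive integer, place a client at

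$$\tfrac12(p+p')+\tfrac b2\,n_e.$$

On the terminal link of wire $v$, also place $\lfloor Z\beta_v/\ell_e\rfloor$ coincident *switch clients* at the midpoint. Let $\nu_e$ be the number of clients on $e$, and let $\nu=\sum_e\nu_e$. These numbers are polynomially bounded and independent of $\delta$.

Suppose that the clients with $b<T$ belong to $p$ and those with $b>T$ belong to $p'$. Suppose also that the switch clients stay together, and set $\sigma_v=1$ if they belong to the post. If $p$ has $A$ clients of this link, the nominal forces on $p$ and $p'$ are $\ell_eAn_e$ and $\ell_e(A-\nu_e)n_e$. Each of them equals

$$Z\left(\gamma_e(T)+\text{constant}\right)n_e\tag{5.5}$$

up to an error of $2\ell_e$, with $\sigma_v$ in place of the indicator. The constant depends only on the link and the end. Let $Zc_p$ be the sum of the constant parts of these forces at $p$.

**Anchors.** Put $o_p=p-c_p/\kappa_p$. Let $M$ be a sufficiently large polynomial in $\nu$ and $k$.

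- In cases (i) and (ii), place $M$ copies of each of the four points $o_p\pm(\rho_p,0)$ and $o_p\pm(0,\rho_p)$, where $\rho_p=2M/(Z\kappa_p)$.
- In case (iii), place one point of weight $\lceil Z\kappa_p\rceil$ at $o_p$. Clients have weight 1.

We choose $1/\delta$ last, as a sufficiently large polynomial. Below, $P$ denotes polynomial bounds independent of $\delta$. For a site $p$ on wire $v$ or attached to it,

$$h_v/P\le1/\kappa_p\le Ph_v,\qquad\|o_p-p\|\le Ph_v.\tag{5.6}$$

Put $\varepsilon=\delta\min_vh_v$, and in case (ii) put $s=\varepsilon$. Round the clients and the points $o_p$ to rational points within distance $\varepsilon$, keeping the switch clients of each link together. The initial centers $x(0)$ are the points $o_p$. The instance has polynomial length, and for small $\delta$ we have $F(x(0))\le10\nu$.

**Lemma 5.2.** *Let $x$ be an $\varepsilon$-fixed point with $F(x)\le M$. Then exactly one center $x^p$ lies within distance 1 of each $o_p$. The displacements $X_p=x^p-p$ and the assignments of the switch clients form an equilibrium.*

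*Proof.* If no center were within distance 1 of $o_p$, that anchor alone would cost more than $M$. The $k$ unit discs around the points $o_p$ are disjoint, so each contains exactly one center. Since sites are more than 6 apart, the cluster of $x^p$ consists of the anchor of $p$ and some clients. Let $f$ be the cost of this cluster as a function of its center. Then $f(x^p)\le\min f+\varepsilon$.

*The anchor acts as a spring.* Consider cases (i) and (ii), and write $o=o_p$ and $\rho=\rho_p$. The sum of the distances to $(\pm1,0)$ and $(0,\pm1)$ has gradient zero and Hessian $2I$ at the origin. Hence, for $\|u-o\|\le\rho/2$, the gradient of the anchor cost at $u$ is

$$\frac{2M}{\rho}(u-o)+O\left(\frac{M\|u-o\|^2+Ms^2}{\rho^2}\right),\tag{5.7}$$

where $s=0$ in case (i). The cost of the clients is $\nu$-Lipschitz.

On the circle $\|u-o\|=\nu\rho/M$, the outward derivative of $f$ is therefore at least $\nu/2$. By convexity, outside the circle of twice that radius $f$ exceeds its minimum by at least $\nu^2\rho/(2M)>\varepsilon$. Thus $\|x^p-o\|\le2\nu\rho/M$, and the error in (5.7) at $x^p$ is at most 1.

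On the disc of radius $\rho/2$, the gradient of $f$ is $O(M/\rho)$-Lipschitz. If $\|\nabla f(x^p)\|$ exceeded 1, a short step would decrease $f$ by a constant times $\rho/M$, which is more than $\varepsilon$. So $\|\nabla f(x^p)\|\le1$.

In case (iii), $f$ is quadratic with curvature at most $P/h_v$. This again gives $\|\nabla f(x^p)\|\le1$. Every client is within distance 6 of its center, so $Z\kappa_p\|x^p-o_p\|\le6\nu+1$.

In all cases, using (5.6), we obtain $\|X_p\|\le Ph_v$. Moreover, the total force $\Gamma_p$ of the clients on $x^p$, which is minus the gradient of their cost, satisfies

$$\left\|Z(\kappa_pX_p+c_p)-\Gamma_p\right\|\le3.\tag{5.8}$$

This bound includes the effect of rounding.

*The clients give the responses.* All centers are now within $P\delta$ of their sites. Each client therefore belongs to one of the two ends of its own link. Let $a$ be a client with parameter $b$ on a link of wire $v$, or on a link attached to it. Then

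$$\|a-x^p\|^2-\|a-x^{p'}\|^2=\|p'-p\|\,(b-T_e)+O(Ph_v^2+\varepsilon).$$

So $a$ belongs to $p$ if $b<T_e-P\delta h_v$, and to $p'$ if $b>T_e+P\delta h_v$.

The function $\gamma_e^0$ is $(P/h_v)$-Lipschitz. For small $\delta$, the interval between these thresholds thus contains at most one ordinary client. The switch clients coincide, so $w(x)$ gives them a common label. This defines a bit $\sigma_v$ with the property required in Definition 5.1.

Each actual force differs from its nominal value by at most $P\delta$, and a site has at most five links. By (5.5),

$$\Big\|\Gamma_p-Zc_p-Z\sum_{e\ni p}\gamma_e(T_e)n_e\Big\|\le5\cdot3\cdot3\sqrt2+1<70.$$

Combining this with (5.8) and dividing by $Z=100\Lambda$ gives (5.3). □

*Proof of Theorem 2.1.* Start with an instance of ITER. Apply Propositions 4.1 and 4.2, and construct the data above. We have $m\le4Mk+\nu$. For fixed $c$, we can therefore choose the polynomial $M$ so that

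$$m^{1-c}F(x(0))+\varepsilon\le10\nu(4Mk+\nu)^{1-c}+1\le M.$$

Any solution of (LOC), or of its relaxed version, gives an equilibrium by Lemma 5.2 and a stable point by Lemma 5.1. This point yields a solution of ITER.

The bits of that solution are the signs of certain terminal displacements along their wires, each of magnitude at least $h_v/2$. An error of $\varepsilon$ in the centers does not change these signs. Since local minimizers are $0$-fixed points, the last assertion of the theorem follows. The reduction of (LOC) to a problem in PLS is given in the appendix. □

**Remark 5.1.** The two losses part at (5.7). For the norm, polynomially many unit-weight points in a tiny region make a center exponentially stiff. For the squared norm, the stiffness of a center is the weight of its cluster. Smoothing caps the stiffness at $m/s$, which is the bound used in Lemma 3.1.

**Remark 5.2.** The proof uses that coincident points receive the same label, as they do in the alternating methods with a fixed tie rule. It does not cover critical points with fractional assignments, which the relaxed formulation of [17] also admits. It also makes no claim of hardness for fixed $k$.

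## 6. Appendix: Membership in PLS

The following argument covers all the losses considered, with or without weights.

Take a box containing the data and $x(0)$. Choose a grid in it so fine that rounding the centers changes each function $H(\cdot,w)$ by at most $\varepsilon/10$. Grid configurations have polynomial length. For each of them one can compute in polynomial time an integer $V(x)$ with $|\varepsilon V(x)/10-F(x)|\le\varepsilon/10$. Let $x_0$ be the rounding of $x(0)$.

Give each grid configuration $x$ a single neighbor $x'$. If $V(x)>V(x_0)$, let $x'=x_0$. Otherwise let $x'$ be the rounding of an $(\varepsilon/10)$-minimizer of $H(\cdot,w(x))$ in the box, computed by the ellipsoid method. Finding $x$ with $V(x)\le V(x')$ is a problem in PLS.

Such an $x$ has $V(x)\le V(x_0)$. Hence

$$F(x)\le F(x(0))+\frac{3\varepsilon}{10},\qquad F(x)\le F(x')+\frac\varepsilon5\le\Phi(w(x))+\frac{2\varepsilon}5,$$

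and $x$ solves (LOC). □
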